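# A SUBPOLYNOMIAL PREFACTOR IN THE PATH BOUND FOR REVERSIBLE MARKOV CHAINS

Claude

*Autonomous unpublished manuscript*

Let $\kappa$ be the Diaconis–Stroock path constant of an irreducible reversible chain on $n$ states, run in continuous time. The Poincaré inequality bounds the variation distance to stationarity, averaged over a stationary starting point, by $\sqrt n\,e^{-t/\kappa}$. For each fixed $\varepsilon>0$ we prove the bound $n^{O(1/\log\log n)}e^{-(1-\varepsilon)t/\kappa}$. This contains the eigenvalue estimate, and it is false if $1/\kappa$ is replaced by the spectral gap. It lowers the mixing time obtained from any choice of paths by a factor of order $\log\log n$, from a typical starting point in general and from every starting point for transitive chains. In particular, random walk on a vertex-transitive graph of bounded degree and diameter $D$ mixes in time $O(D^3/\log D)$. The proof uses a Poincaré inequality for submodular functions.

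## 1. Introduction.

**A. Notation.** Throughout, $P$ is an irreducible Markov chain on a set $X$ with $n\ge3$ points, reversible with respect to the probability $\pi$. Put $Q(x,y)=\pi(x)P(x,y)$, $L=I-P$ and $P_t=e^{-tL}$. Write $\Pi$ for the matrix with all rows equal to $\pi$, and $\lambda_1=1-\beta_1$ for the spectral gap.

An oriented edge is a pair $e=(x,y)$ with $x\neq y$ and $Q(e)>0$. Give each oriented edge a length $w(e)>0$. For distinct $x,y$, let $\gamma_{xy}$ be a path from $x$ to $y$, possibly random, with no repeated oriented edge, and let $|\gamma_{xy}|_w$ be its total length. Define

$$\kappa=\max_e\frac1{Q(e)w(e)}\sum_{x\ne y}\pi(x)\pi(y)\,E\big[|\gamma_{xy}|_w1_{\{e\in\gamma_{xy}\}}\big].\tag{1.1}$$

For fixed paths and $w=1/Q$, this is the constant $\kappa$ of Diaconis and Stroock (1991). For $w=1$ it is their constant $K$. Random paths are the flows of Sinclair (1992), and general lengths appear in Kahale (1997).

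If $d$ is a pseudometric on $X$, Cauchy–Schwarz gives $d(x,y)^2\le|\gamma_{xy}|_w\sum_{e\in\gamma_{xy}}d(e)^2/w(e)$. Summing yields the well-known inequality

$$\sum_{x,y}\pi(x)\pi(y)d(x,y)^2\le\kappa\sum_{x,y}Q(x,y)d(x,y)^2.\tag{1.2}$$

This is the only property of $\kappa$ that we use. The choice $d(x,y)=|\phi(x)-\phi(y)|$ gives the main result of Diaconis and Stroock,

$$\beta_1\le1-1/\kappa.\tag{1.3}$$

Their Proposition 3, averaged over $x$, turns this into

$$\Big(\sum_x\pi(x)\,4\|P_t(x,\cdot)-\pi\|_{\rm Var}^2\Big)^{1/2}\le\sqrt{n-1}\;e^{-t/\kappa}.\tag{1.4}$$

**B. The main inequality.** The same paths give a much smaller prefactor than the one in (1.4). Write $|P_t-\Pi|$ for the matrix with entries $|P_t(x,y)-\pi(y)|$.

**PROPOSITION 1.** *For each $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$ with the following property. For every irreducible reversible chain on $n\ge3$ states, every choice of paths and lengths, and every $t\ge0$,*

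$$\big\|\,|P_t-\Pi|\,\big\|_{L^2(\pi)\to L^2(\pi)}\le n^{C_\varepsilon/\log\log n}\,e^{-(1-\varepsilon)t/\kappa}.\tag{1.5}$$

*In particular,*

$$\Big(\sum_x\pi(x)\,4\|P_t(x,\cdot)-\pi\|_{\rm Var}^2\Big)^{1/2}\le n^{C_\varepsilon/\log\log n}\,e^{-(1-\varepsilon)t/\kappa}.\tag{1.6}$$

Inequality (1.6) is (1.5) applied to the constant function $1$.

REMARK 1.1. The left side of (1.5) is at least $e^{-\lambda_1t}$. Letting $t\to\infty$ and then $\varepsilon\to0$ recovers (1.3). By the triangle inequality, (1.5) also bounds the norm of $P_t-\Pi$ on $L^2(\pi)$ functions with values in any normed space, whereas (1.3) concerns real functions. The rate $1/\kappa$ cannot be increased in general (Example 2.3), and Proposition 1 cannot be deduced from the size of the spectral gap (Example 2.1).

The proof applies (1.2) to a distance between the rows of a matrix. Section 3 associates a distance and a convex functional with any submodular function, and proves a Poincaré inequality for them with the constant $\kappa$. Section 4 uses entropy to build a submodular function with two properties: the functional is comparable to the square of an $L^r$ norm with $r$ close to $1$, and typical pairs of concentrated rows are nearly orthogonal. Concentrated mass therefore disappears at rate nearly $1/\kappa$ in this $L^r$ norm. Section 5 makes this precise. One can take $r-1$ of order $1/\log\log n$, which accounts for the prefactor.

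**C. Bounds on mixing times.** Below, $C$ denotes an absolute constant. Taking $\varepsilon=\frac12$ in (1.6) gives the following.

**COROLLARY 1.** *Let $0<\delta<1$. If*

$$t\ge C\kappa\Big(\frac{\log n}{\log\log n}+\log\frac1\delta\Big),$$

*then $\sum_x\pi(x)\|P_t(x,\cdot)-\pi\|_{\rm Var}\le\delta$. If the automorphisms of the chain act transitively on $X$, then $\|P_t(x,\cdot)-\pi\|_{\rm Var}\le\delta$ for every $x$.*

Let $t_{\rm mix}$ be the first $t$ at which $\max_x\|P_t(x,\cdot)-\pi\|_{\rm Var}\le\frac14$.

**COROLLARY 2.** *Continuous time random walk on a connected vertex-transitive graph with $n\ge3$ vertices, degree $\Delta$ and diameter $D$ satisfies*

$$t_{\rm mix}\le C\Delta D^2\,\frac{\log n}{\log\log n}.$$

*For bounded $\Delta$ this is $O(D^3/\log D)$ as $D\to\infty$. If the automorphisms act transitively on oriented edges, $\Delta D^2$ may be replaced by the mean squared distance between two independent uniform vertices.*

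PROOF. Take $w=1$ and uniformly random geodesics. The sum in (1.1) is constant on each orbit of oriented edges. Its total over all oriented edges is the mean squared distance, which is at most $D^2$. Each orbit has at least $n$ members and $Q(e)=1/(n\Delta)$, so $\kappa\le\Delta D^2$. If there is only one orbit, $\kappa$ equals the mean squared distance. Now use Corollary 1 and $n\le\Delta^{D+1}$. □

The estimate $\kappa\le\Delta D^2$ is standard; see Aldous (1987) and Levin and Peres (2017). It gives $t_{\rm mix}\le C\Delta D^2\log n$, or $O(D^3)$ for bounded degree. We know of no earlier improvement valid for all vertex-transitive graphs. Peres has asked whether the factor $\log n$ can be removed entirely [Levin and Peres (2017), Chapter 26]. Corollary 2 does not decide that question.

**D. Related bounds.** Much of the later work on paths improves the constant in (1.3). Besides flows and edge lengths, there are the transport flows used by Alev, Frishberg, Sarantis and Tetali (2026) and the routing energy of Chen, Guo, Vigoda and Yang (2026). A gap bound obtained in any of these ways is converted to a mixing bound at the cost of a factor $\log(1/\pi(x))$, or $\log n$ from a typical start. Proposition 1 lowers the latter cost for every constant satisfying (1.2).

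The cost can also be lowered when more is known about the chain. Logarithmic Sobolev inequalities [Diaconis and Saloff-Coste (1996)], their modified forms [Tikhomirov and Youssef (2022)] and the spectral profile [Goel, Montenegro and Tetali (2006)] all do this. Mixing times of order $D^2$ are known for bounded degree under moderate growth [Diaconis and Saloff-Coste (1994), Guo (2026)] or nonnegative curvature [Münch and Salez (2023)]. Espuny Díaz, Morris, Perarnau and Serra (2024) obtain faster mixing from a random start on graphs whose bottlenecks are small. Proposition 1 assumes nothing beyond the paths.

For uniformly convex Banach spaces, a vector-valued Poincaré inequality implies decay of the corresponding operator norm; see Mendel and Naor (2014) and de Laat and de la Salle (2021). Variation distance leads to $\ell^1$, which is not uniformly convex. The metric Markov cotype of $\ell^1$, established in OpenAI (2026), controls Poincaré constants of averaged powers of $P$ rather than the norm in (1.5).

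## 2. Examples.

These examples show which features of Proposition 1 are necessary.

EXAMPLE 2.1 (The spectral gap is not enough). Take 3-regular graphs with $\lambda_1\ge c>0$ and $n\to\infty$. By time $t=\frac1{10}\log n$ the walk has made at most $2t$ jumps with probability tending to $1$. It is then confined to $3^{2t+1}=o(n)$ vertices, so its distance to stationarity tends to $1$. Any bound of the form $Ae^{-\lambda_1t/2}$ must therefore have $A\ge(1-o(1))n^{c/20}$.

EXAMPLE 2.2 (The starting point must be averaged). On $\{0,\dots,n-1\}$, step down with probability $\frac23$ and up with probability $\frac13$, holding when a step is impossible. Then $\pi(i)$ and $Q(i,i+1)$ have order $2^{-i}$. Give both edges between $i$ and $i+1$ length $2^{i/2}$. The direct path between $x$ and $y>x$ has length $O(2^{y/2})$, so

$$\kappa\le C\max_i2^{i/2}\sum_{y>i}2^{-y/2}=O(1).$$

Started at $n-1$, the chain is still above $n/2$ at time $n/4$ with probability tending to $1$. Thus $t_{\rm mix}$ is at least of order $\kappa\log(1/\min\pi)$, and the classical bound cannot be improved from the worst start.

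EXAMPLE 2.3 (Variation distance must be used). Let $P(x,y)=1/n$ and use one-edge paths. Then $\kappa=1/\lambda_1=1$, and the chi-square distance at time $t$ is exactly $(n-1)e^{-2t}$. So (1.6) has no analog for chi-square distance, through which (1.4) is proved.

EXAMPLE 2.4 (Some prefactor is needed). On $\{0,1\}^N$, let one step choose a uniformly random set of coordinates and resample them. To go from $x$ to $y$, first correct the coordinates in a uniformly random set and then correct the rest, omitting trivial steps. For independent uniform $x$ and $y$, each of the two steps has law $Q$. Hence $\kappa\le4$ with $w=1$.

After $j$ steps the coordinates are independent, and each agrees with its initial value with probability $\frac12(1+2^{-j})$. At time $\frac14\log_2N$ we have $j\le\frac13\log_2N$ with probability tending to $1$. The number of agreements then exceeds $N/2+N^{2/3}/4$ with probability tending to $1$, while under $\pi$ this probability tends to $0$. So $t_{\rm mix}\ge c\,\kappa\log\log n$.

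The best possible factor in Corollary 1 therefore lies between the orders $\log\log n$ and $\log n/\log\log n$. We do not determine it.

## 3. A Poincaré inequality for submodular functions.

**A. Rank functions.** Let $Y$ be a finite set with a strictly positive probability $\omega$. Write $\langle p,u\rangle=\sum_y\omega(y)p(y)u(y)$, and let $\|\cdot\|_r$ be the norm of $L^r(\omega)$. Let $\mathcal U$ consist of all functions from $Y$ to a fixed finite subset of $[0,\infty)$ containing $0$.

A *rank function* is an increasing function $\Psi$ on $\mathcal U$ with $\Psi(0)=0$ and $\Psi(u)>0$ for $u\ne0$, which is submodular:

$$\Psi(u\vee v)+\Psi(u\wedge v)\le\Psi(u)+\Psi(v).$$

Put $\Psi(u\mid v)=\Psi(u\vee v)-\Psi(v)$ and $I(u,v)=\Psi(u)-\Psi(u\mid v)$. Monotonicity and submodularity give

$$0\le I(u,v)\le\min\{\Psi(u),\Psi(v)\},\qquad\Psi(u\mid v)\le\Psi(u\mid z)+\Psi(z\mid v).\tag{3.1}$$

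Fix $p\in\mathbb R_+^Y$. For $s>0$, call $u$ *$s$-optimal* if it maximizes $\langle p,u\rangle-s\Psi(u)$. Comparing such a $u$ with $u\wedge z$ gives

$$\langle p,(u-z)_+\rangle\ge s[\Psi(u)-\Psi(u\wedge z)]\ge s\Psi(u\mid z)\qquad\text{for all }z\in\mathcal U.\tag{3.2}$$

It follows that if $u$ is $s$-optimal, $v$ is $t$-optimal and $s\ge t$, then $u\vee v$ is $t$-optimal. So there is a largest $s$-optimal element $u_s=u_s(p)$, and it decreases with $s$. It is a left-continuous step function of $s$ which vanishes for large $s$. At a jump $r$, both $u_r$ and $u_{r+}$ are $r$-optimal. Define

$$\Phi(p)=\int_0^\infty\max_{u\in\mathcal U}\{\langle p,u\rangle-s\Psi(u)\}\,ds,\qquad U(p)=\int_0^\infty u_s(p)\,ds,$$

$$B(p,p')=\int_0^\infty\!\!\int_0^\infty I\big(u_s(p),u_t(p')\big)\,ds\,dt.$$

The function $\Phi$ is homogeneous of degree $2$, and $B$ is homogeneous of degree $1$ in each argument. Directly from the definition,

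$$\Phi(p')\ge\Phi(p)+\langle p'-p,U(p)\rangle,\qquad\Phi(p)\ge\frac{\langle p,u\rangle^2}{2\Psi(u)}\quad(u\ne0).\tag{3.3}$$

In particular $\Phi$ is Lipschitz on bounded sets. Taking $p'=cp$ in (3.3) with $c\to1$ shows that $\langle p,U(p)\rangle=2\Phi(p)$. Hence

$$\Phi(p)=\int_0^\infty s\Psi(u_s)\,ds.\tag{3.4}$$

If $a$ and $a'$ are nonnegative decreasing functions on $(0,\infty)$, then

$$\iint\min\{a(s),a'(t)\}\,ds\,dt=\int_0^\infty|\{a>z\}|\,|\{a'>z\}|\,dz\le2\Big(\int sa(s)\,ds\int ta'(t)\,dt\Big)^{1/2},\tag{3.5}$$

because $\int_0^\infty|\{a>z\}|^2dz=2\int sa(s)\,ds$. By (3.1) and (3.4), this gives

$$B(p,p')\le2\sqrt{\Phi(p)\Phi(p')}.\tag{3.6}$$

**B. The inequality.** For a function $g$ on $X\times Y$, write $g_x=g(x,\cdot)$. The operators $L$, $P_t$ and $\Pi$ always act on the first variable.

**PROPOSITION 2.** *For every rank function and every $g\ge0$ on $X\times Y$,*

$$\sum_x\pi(x)\langle(Lg)_x,U(g_x)\rangle\ge\frac1\kappa\sum_{x,x'}\pi(x)\pi(x')\big[\Phi(g_x)+\Phi(g_{x'})-B(g_x,g_{x'})\big]\ge0.$$

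When $Y$ is a single point, $\mathcal U=\{0,1\}$ and $\Psi(1)=1$, we have $\Phi(p)=p^2/2$, $U(p)=p$ and $B(p,p')=pp'$. The proposition is then the usual Poincaré inequality.

PROOF. Write $u_s$, $u'_s$, $u''_s$ for the optimizers belonging to $p$, $p'$, $p''$. Put

$$R(p,p')=\iint_{s>t>0}\Psi(u_s\mid u'_t)\,ds\,dt,\qquad d(p,p')^2=2R(p,p')+2R(p',p).$$

By (3.4),

$$d(p,p')^2=2[\Phi(p)+\Phi(p')-B(p,p')].\tag{3.7}$$

We first check that $d$ is a pseudometric. Since $u_s$ decreases, $R(p,p)=0$. Given $0<\theta<1$ and $s>t$, set $r=(1-\theta)s+\theta t$. Then (3.1) gives $\Psi(u_s\mid u''_t)\le\Psi(u_s\mid u'_r)+\Psi(u'_r\mid u''_t)$. Integrating and changing variables,

$$R(p,p'')\le\theta^{-1}R(p,p')+(1-\theta)^{-1}R(p',p'').$$

Optimizing over $\theta$ shows that $\sqrt R$ satisfies the triangle inequality. By Minkowski's inequality, so does $d$.

Next we prove

$$\langle p-p',U(p)-U(p')\rangle\ge d(p,p')^2.\tag{3.8}$$

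Fix $v\in\mathcal U$. At a jump $r$, apply (3.2) to $u_r$ with $z=u_{r+}\vee v$ to get

$$\langle p,u_r\vee v-u_{r+}\vee v\rangle\ge r[\Psi(u_r\vee v)-\Psi(u_{r+}\vee v)].\tag{3.9}$$

Summing over the jumps $r\ge s$ gives

$$\langle p,(u_s-v)_+\rangle\ge s\Psi(u_s\mid v)+\int_s^\infty\Psi(u_r\mid v)\,dr.\tag{3.10}$$

Subtracting (3.9) from the equality $\langle p,u_r-u_{r+}\rangle=r[\Psi(u_r)-\Psi(u_{r+})]$ gives

$$\langle p,(v-u_{r+})_+-(v-u_r)_+\rangle\le r[\Psi(v\mid u_{r+})-\Psi(v\mid u_r)].$$

By optimality, $\langle p,(v-u_r)_+\rangle\le r\Psi(v\mid u_r)$, which tends to $0$ with $r$. Summing over the jumps $r<s$ therefore gives

$$\langle p,(v-u_s)_+\rangle\le s\Psi(v\mid u_s)-\int_0^s\Psi(v\mid u_r)\,dr.\tag{3.11}$$

Use (3.10) for $p$ with $v=u'_s$, use (3.11) for $p'$ with $v=u_s$, and subtract:

$$\langle p-p',(u_s-u'_s)_+\rangle\ge\int_s^\infty\Psi(u_r\mid u'_s)\,dr+\int_0^s\Psi(u_s\mid u'_r)\,dr.$$

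The right side integrates over $s$ to $2R(p,p')$. Adding the same inequality with $p$ and $p'$ exchanged proves (3.8).

By reversibility, the left side of the proposition equals

$$\frac12\sum_{x,x'}Q(x,x')\langle g_x-g_{x'},U(g_x)-U(g_{x'})\rangle.$$

Now apply (3.8), (1.2) and (3.7). □

HISTORICAL REMARK. The nested optimizers $u_s$ form the principal partition of a submodular function; see Topkis (1978) and Fujishige (1980). The distance $d$ is modeled on the orthoscheme metric of a modular lattice, which is nonpositively curved [Chalopin, Chepoi, Hirai and Osajda (2020)]. The idea of deriving decay from (1.2) in such a space comes from Mendel and Naor (2013). Neither theory is needed in the proof above.

## 4. A rank function built from entropy.

**A. Statement.** Set

$$H=\log(4n),\qquad k=\lfloor H^{1/4}\rfloor.$$

In this section we are given real numbers $b,q$ and sets $A_y\subset X$, $y\in Y$, such that

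$$b\ge2000,\qquad q\ge4,\qquad b^{8q}\le k,\qquad\pi(A_y)\le e^{-H/b}.\tag{4.1}$$

Put $q'=q/(q-1)$, $\Lambda=b^8$, $h=H/b$ and $W=e^{5k}$. The numerical estimates below follow from

$$k\ge\Lambda^q\ge\Lambda^4,\qquad k^3/H\le\Lambda^{-4},\qquad h\ge k^3.$$

Let $N_x=\{y:x\in A_y\}$. Every probability $\nu$ on $Y$ satisfies

$$\sum_x\pi(x)\nu(N_x)\le e^{-h}.\tag{4.2}$$

For each $x$, let $\sigma_x$ be a given strictly positive probability on $Y$. A measure $\mu$ on $Y$ is *adapted to $x$* if $\mu\le W\sigma_x1_{N_x}$. A nonzero function $p\ge0$ is adapted to $x$ if the probability $\omega p^{q'}/\|p\|_{q'}^{q'}$ is.

**PROPOSITION 3.** *Under (4.1) there are a lattice $\mathcal U$, a rank function on it, and a set $\mathcal G\subset X\times X$ with $(\pi\otimes\pi)(\mathcal G^c)\le2e^{-k}$, such that:*

(a) *For all $p\ge0$, $\ (4\Lambda)^{-1}\|p\|_{q'}^2\le\Phi(p)\le2\Lambda\|p\|_{q'}^2$.*

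(b) *If $(x,x')\in\mathcal G$, $p$ is adapted to $x$ and $p'$ is adapted to $x'$, then $B(p,p')\le b^{-1}\sqrt{\Phi(p)\Phi(p')}$.*

**B. A reference measure on words.** If $m$ is an exchangeable probability on $Y^k$ and $z$ is a word of length at most $k$, let $m(z)$ be the marginal probability of $z$. For a measure $\mu$ on $Y$, put $\mu(z)=\prod_i\mu(z_i)$. Both equal $1$ on the empty word.

**LEMMA 1.** *There is a strictly positive exchangeable probability $m$ on $Y^k$ such that, for all words $z$ of length at most $k$,*

$$\sum_x\pi(x)\sigma_x(z)\le4m(z),\qquad\max_x\sigma_x(z)\le e^Hm(z),\tag{4.3}$$

*and, for all $z$ of length at most $k-2$ and all $y,y'\in Y$,*

$$m(zyy')\,m(z)\ge2^{-k-1}m(zy)\,m(zy').\tag{4.4}$$

PROOF. Let $m_0=\frac12\sum_x(\pi(x)+1/n)\sigma_x^{\otimes k}$. The exchangeable probabilities $m\ge m_0/2$ form a compact convex set, and all of them satisfy (4.3). Send such an $m$ to the probability

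$$z\longmapsto\frac12m_0(z)+2^{-k-1}\sum_{J\subset\{1,\dots,k\}}m(z_J)\prod_{i\notin J}\frac{m(z_Jz_i)}{m(z_J)}.$$

This is a continuous map of the set into itself, so it has a fixed point by Brouwer's theorem. At the fixed point, keep only the term $J=\{1,\dots,j\}$ and sum over the letters after position $j+2$. This gives (4.4) for words of length $j$. □

REMARK 4.1. Lemma 1 is a finite substitute for the approximate submodularity of Kolmogorov complexity; see Hammer, Romashchenko, Shen and Vereshchagin (2000). The use of conditionally independent copies is familiar from Zhang and Yeung (1998).

Let $\mu$ be a measure on $Y$ of total mass $|\mu|\le1$. Fill $k$ slots independently, each with the letter $y$ with probability $\mu(y)$ and with a blank with probability $1-|\mu|$. Let $Z$ be the word formed by the nonblank slots, and define

$$F(\mu)=E\log\frac{\mu(Z)}{m(Z)}.$$

Also put

$$\Theta(x,x')=\sum_{J\cap J'=\varnothing}\ \sum_{z\in Y^J,\ z'\in Y^{J'}}\sigma_x(z)\sigma_{x'}(z')\frac{m(zz')}{m(z)m(z')},$$

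where $J$ and $J'$ range over sets of slots. By (4.3), the mean of $\Theta$ under $\pi\otimes\pi$ is at most $16\cdot3^k$.

Let $\mathcal G$ be the set of pairs $(x,x')$ for which

$$\Theta(x,x')\le e^{3k}\qquad\text{and}\qquad m(N_x),\ m(N_{x'}),\ \sigma_{x'}(N_x)\le e^{-h/2}.$$

Here $m(N_x)$ refers to the one-letter marginal. By (4.2) and Markov's inequality, $(\pi\otimes\pi)(\mathcal G^c)\le e^{-k}+3e^{-h/2}\le2e^{-k}$.

**LEMMA 2.** *For measures of mass at most $1$, the following hold.*

(i) *$F\ge-k$. If $\mu$ is adapted to some point, then $F(\mu)\le2H\min\{1,k|\mu|\}$.*

(ii) *The function $F(\mu)-k^3|\mu|^2$ satisfies the submodular inequality for every pair $\mu,\nu$ with $|\mu\vee\nu|\le1$.*

(iii) *If $m(N_x)\le e^{-h/2}$ and $\nu(N_x)\ge1/k$, then $F(\nu)\ge h/4-2k$.*

(iv) *If $(x,x')\in\mathcal G$, the measures $\mu$ and $\mu'$ are adapted to $x$ and $x'$, and $\nu\ge\mu+\mu'$, then $F(\nu)\ge F(\mu)+F(\mu')-k^3$.*

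PROOF. (i) The probability that the nonblank slots are exactly $J$ and spell $z$ is at most $\mu(z)$. By Jensen's inequality,

$$-F(\mu)\le\log\sum_J\sum_{z\in Y^J}m(z)=k\log2.$$

If $\mu$ is adapted, (4.3) gives $\log(\mu(Z)/m(Z))\le H+5k^2\le2H$. This logarithm vanishes when $Z$ is empty, and $Z$ is nonempty with probability at most $k|\mu|$.

(ii) We have $F(\mu)=k\sum_y\mu(y)\log\mu(y)-E\log m(Z)$. The first term is a sum of functions of single coordinates, so it satisfies the submodular inequality with equality. The second term is a polynomial in $\mu$. Its mixed derivative in $\mu(y)$ and $\mu(y')$ is

$$k(k-1)\,E\log\frac{m(\tilde Zy)\,m(\tilde Zy')}{m(\tilde Z)\,m(\tilde Zyy')},$$

where $\tilde Z$ is formed from $k-2$ slots. By (4.4) this is at most $k^3$. After subtracting $k^3|\mu|^2$, all mixed derivatives are nonpositive. Integrate them over the rectangle with corners $\mu\wedge\nu$, $\mu$, $\nu$ and $\mu\vee\nu$.

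(iii) Form $Z$ from $\nu$. Let $\chi(z)$ be $1$ if $z$ contains a letter of $N_x$ and $0$ otherwise. Then $E\chi(Z)\ge1-(1-1/k)^k\ge\frac12$. By Jensen's inequality,

$$\frac h2E\chi(Z)-F(\nu)\le\log\sum_J\sum_{z\in Y^J}m(z)e^{h\chi(z)/2}\le\log\big(2^k(1+k)\big)\le2k.$$

(iv) Write $\nu=\mu+\mu'+\mu''$. Give each nonblank slot one of three colors, according to the summand that produced its letter. Let $Z,Z',Z''$ be the words of the three colors. Since $\nu(ZZ'Z'')\ge\mu(Z)\mu'(Z')\mu''(Z'')$,

$$F(\mu)+F(\mu')-F(\nu)\le E\log\frac{m(ZZ'Z'')}{m(Z)\,m(Z')\,\mu''(Z'')}.$$

Apply Jensen's inequality, and sum out the third word and its set of slots. The right side is at most

$$\log\big(2^kW^k\Theta(x,x')\big)\le4k+5k^2\le k^3.\qquad\square$$

**C. Proof of Proposition 3.** For $|\nu|\le1$ put

$$F_1(\nu)=\frac{F(\nu)-k^3|\nu|^2}H+\Lambda|\nu|+\frac2\Lambda.$$

By Lemma 2(i), $F_1(\nu)\ge\Lambda|\nu|+1/\Lambda$. For an arbitrary measure $\mu$ put

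$$F_2(\mu)=\min\Big\{\frac\Lambda2,\ \min_{\nu\ge\mu,\ |\nu|\le1}F_1(\nu)\Big\},$$

with an empty minimum read as $+\infty$. Then $F_2$ is increasing and takes values in $[1/\Lambda,\Lambda/2]$.

The function $F_2$ is also submodular. If $F_2(\mu)$ or $F_2(\mu')$ equals $\Lambda/2$, the inequality follows from monotonicity. Otherwise the minimizing measures $\nu\ge\mu$ and $\nu'\ge\mu'$ have mass less than $\frac12$, and Lemma 2(ii) applies to them.

Let $\mathcal U$ consist of the functions whose values are multiples of $b^{-3}$ in $[0,\max_y\omega(y)^{-1/q}]$. Put $\mu_u=\omega u^q$, so that $|\mu_u|=\|u\|_q^q$. Define

$$\Psi(0)=0,\qquad\Psi(u)=F_2(\mu_u)+\Lambda|\mu_u|\quad(u\ne0).$$

The map $u\mapsto\mu_u$ preserves $\vee$ and $\wedge$, and lowering the value at $0$ preserves submodularity. So $\Psi$ is a rank function, with $\Psi(u)\ge1/\Lambda$ for $u\neq0$. If $\mu_u$ is adapted to some point and $|\mu_u|\le1$, Lemma 2(i) gives

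$$\Psi(u)\le2\min\{1,k|\mu_u|\}+2\Lambda|\mu_u|+2/\Lambda.\tag{4.5}$$

By homogeneity we may assume $\|p\|_{q'}=\|p'\|_{q'}=1$.

*Upper bound on $\Phi$.* Replacing $u(y)$ by $0$ lowers $\Psi(u)$ by at least $\Lambda\omega(y)u(y)^q$. Optimality therefore gives $s\Lambda u_s(y)^q\le p(y)u_s(y)$, that is,

$$\mu_{u_s}\le(s\Lambda)^{-q'}\omega p^{q'}.\tag{4.6}$$

Comparison with $0$ and Hölder's inequality give

$$s\Psi(u_s)\le\langle p,u_s\rangle\le\|u_s\|_q\le(s\Lambda)^{-1/(q-1)}.\tag{4.7}$$

Set $s_0=8/\Lambda$. Since $q\ge4$,

$$\int_0^{s_0}s\Psi(u_s)\,ds\le9/\Lambda.\tag{4.8}$$

For $s\ge s_0$ we have $|\mu_{u_s}|\le\frac18$ and $s\Psi(u_s)\le1$. The last inequality forces $u_s=0$ for $s>\Lambda$. By (3.4), $\Phi(p)\le2\Lambda$.

*Lower bounds on $\Phi$.* For $0<\theta\le1$, round $\theta^{1/q}p^{q'-1}$ down to an element $u$ of $\mathcal U$. Then

$$\mu_u\le\theta\omega p^{q'},\qquad\langle p,u\rangle\ge\theta^{1/q}-b^{-3}.$$

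With $\theta=1$ we have $\Psi(u)\le3\Lambda/2$, and (3.3) gives $\Phi(p)\ge1/(4\Lambda)$. This proves (a).

If $p$ is adapted, take $\theta=1/\Lambda$. Then $\theta^{1/q}\ge b^{-2}$, and $\Psi(u)\le5$ by (4.5). Hence

$$\Phi(p)\ge\frac1{16b^4}.\tag{4.9}$$

*Near orthogonality.* Assume the hypotheses of (b). Let $s,t\ge s_0$, $u=u_s(p)$ and $u'=u_t(p')$. By (4.6), $\mu_u$ and $\mu_{u'}$ are adapted to $x$ and $x'$ and have mass at most $\frac18$.

We claim that $u\ne0$ implies $s\le4b$. If $|\mu_u|\le1/k$, then (4.7) gives $s\le\Lambda k^{-1/q}\le1$. If $|\mu_u|>1/k$, then Lemma 2(iii) gives $F_1(\nu)\ge1/(4b)$ for every $\nu\ge\mu_u$ of mass at most $1$. So $\Psi(u)\ge1/(4b)$, and (4.7) gives $s\le4b$. In the same way, $u'\ne0$ implies $t\le4b$.

Next we show that

$$I(u,u')\le7/\Lambda.\tag{4.10}$$

Split $u'=v\vee v'$, where $v=u'1_{N_x^c}$ and $v'=u'1_{N_x}$. We have $|\mu_{v'}|\le W\sigma_{x'}(N_x)\le We^{-h/2}$, so (4.5) gives $\Psi(v')\le3/\Lambda$. Thus

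$$\Psi(u')\le\Psi(v)+3/\Lambda.$$

The functions $u$ and $v$ have disjoint supports, so $\mu_{u\vee v}=\mu_u+\mu_v$. By Lemma 2(iv), every $\nu\ge\mu_u+\mu_v$ of mass at most $1$ satisfies

$$F_1(\nu)\ge F_1(\mu_u)+F_1(\mu_v)-4/\Lambda.$$

By Lemma 2(i), $F_1(\mu_u)$ and $F_1(\mu_v)$ are each at most $\Lambda/4$, so the cutoff at $\Lambda/2$ does not affect this bound. It follows that

$$\Psi(u\vee u')\ge\Psi(u\vee v)\ge\Psi(u)+\Psi(v)-4/\Lambda.$$

This proves (4.10).

The region $s,t\ge s_0$ therefore contributes at most $(4b)^2\cdot7/\Lambda$ to $B(p,p')$. The regions $s<s_0$ and $t<s_0$ are bounded by (3.1), (3.5) and (4.8). Together with (4.9), this gives

$$B(p,p')\le\frac{112}{b^6}+\frac6{b^4}\Big(\sqrt{\Phi(p)}+\sqrt{\Phi(p')}\Big)\le\frac{1792+48}{b^2}\sqrt{\Phi(p)\Phi(p')}.$$

Since $b\ge2000$, (b) follows. □

## 5. Proof of the main inequality.

**A. Killed chains.** Let $(\xi_t)$ be the continuous time chain. We use the maximal inequality of Rota (1962) and Starr (1966), which Basu, Hermon and Peres (2017) applied to mixing times. For $1<r<\infty$ and $\phi\ge0$,

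$$\Big\|\sup_{t\ge0}P_t\phi\Big\|_{L^r(\pi)}\le\frac r{r-1}\|\phi\|_{L^r(\pi)}.\tag{5.1}$$

Indeed, in stationarity $P_t\phi(\xi_t)$ is a reversed martingale whose conditional expectation given $\xi_0$ is $P_{2t}\phi(\xi_0)$, so Doob's inequality applies.

For $g$ on $X\times Y$, define

$$\|g\|_{2,r}^2=\sum_x\pi(x)\|g_x\|_r^2,\qquad S_tg(x,y)=E_x\big[g(\xi_t,y);\ \xi_s\in A_y\text{ for all }s\le t\big].$$

Put $\tau=k\kappa$.

**PROPOSITION 4.** *Under (4.1), every $g\ge0$ satisfies*

$$\|S_\tau g\|_{2,q'}\le e^{-(1-2/b)k}\|g\|_{2,q'}.$$

PROOF. Assume $\|g\|_{2,q'}=1$. Put $g_t=S_tg$ and $g^*=\sup_tP_tg$. Then $0\le g_t\le g^*$, and the row $g_{t,x}$ vanishes off $N_x$. Moreover $\partial_tg_t\le-Lg_t$. Equality holds when $x\in A_y$, and otherwise the left side is zero and the right side is nonnegative.

Apply (5.1) with $r=q'$ for each $y$. This gives $\sum_x\pi(x)\|g^*_x\|_{q'}^{q'}\le q^{q'}$, so

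$$\pi\{x:\|g_x^*\|_{q'}>e^k\}\le ke^{-k}.$$

Let $\sigma_x$ be the average of $\omega$ and $\omega(g_x^*)^{q'}/\|g_x^*\|_{q'}^{q'}$, with $\sigma_x=\omega$ if $g^*_x=0$. Take the rank function supplied by Proposition 3. If $\|g_x^*\|_{q'}\le e^k$ and $\|g_{t,x}\|_{q'}\ge e^{-2k}$, then $g_{t,x}$ is adapted to $x$, because $2e^{3kq'}\le W$.

The function $\varphi(t)=\sum_x\pi(x)\Phi(g_{t,x})$ is locally Lipschitz. By (3.3), wherever it is differentiable its derivative is $\sum_x\pi(x)\langle\partial_tg_{t,x},U(g_{t,x})\rangle$. Since $U\ge0$, Proposition 2 gives, for almost every $t$,

$$\varphi'(t)\le-\frac1\kappa\Big(2\varphi(t)-\sum_{x,x'}\pi(x)\pi(x')B(g_{t,x},g_{t,x'})\Big)\le0.\tag{5.2}$$

Suppose $\varphi(t)\ge e^{-3k}$. We bound the double sum in three parts.

1. The pairs that lie outside $\mathcal G$, or have a member with $\|g^*_x\|_{q'}>e^k$, have measure at most $(2k+2)e^{-k}\le1/(4b^2)$. By (3.6) and Cauchy–Schwarz they contribute at most $\varphi(t)/b$.

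2. If $\|g_{t,x}\|_{q'}<e^{-2k}$, then $\Phi(g_{t,x})\le2\Lambda e^{-4k}$. By (3.6), the pairs containing such a point contribute at most $4(2\Lambda e^{-4k}\varphi(t))^{1/2}\le\varphi(t)/b$.

3. Proposition 3(b) applies to all remaining pairs, so they contribute at most $\varphi(t)/b$.

Thus $\varphi'\le-(2-3/b)\varphi/\kappa$ almost everywhere on the set where $\varphi\ge e^{-3k}$. Since $\varphi$ decreases and $\varphi(0)\le2\Lambda$, we get $\varphi(\tau)\le2\Lambda e^{-(2-3/b)k}$. By Proposition 3(a),

$$\|g_\tau\|_{2,q'}^2\le8\Lambda^2e^{-(2-3/b)k}\le e^{-(2-4/b)k}.\qquad\square$$

**B. Decay of the large values.** We now apply Proposition 4 at a sequence of heights. Fix $\varepsilon\in(0,1)$ and take $Y=X$.

**LEMMA 3.** *There are constants $n_\varepsilon$ and $C'_\varepsilon$ such that the following holds for $n\ge n_\varepsilon$. Suppose that $\omega\ge1/(2n)$, and that $f\ge0$ satisfies $\|f\|_{2,1}\le1$ and $\sum_x\pi(x)f(x,y)\le2$ for every $y$. Put $M=e^{H/\log H}$. Then for every integer $j\ge0$,*

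$$\|(P_{j\tau}f-M)_+\|_{2,1}\le\exp\Big(\frac{C'_\varepsilon H}{\log H}-\Big(1-\frac\varepsilon2\Big)kj\Big).$$

PROOF. Put $b_0=\max\{1000,8/\varepsilon\}$, $i_*=\lceil\log_2\log H\rceil$ and $M_0=e^H$. For $1\le i\le i_*$ put

$$b_i=2^ib_0,\qquad\alpha_i=\frac1{q_i}=\frac{8\log b_i}{\log k},\qquad M_i=\exp(2^{-i}H).$$

For large $n$ we have $\sum_i\alpha_i\le\varepsilon/4$, and in particular $q_i\ge4$. Define

$$\theta_i=1-\frac2{b_0}-\sum_{l\le i}\alpha_l\ \ge\ 1-\frac\varepsilon2,\qquad c_i=\sum_{l\le i}\big(\alpha_l\log M_{l-1}+k+1\big).$$

Since $\omega\ge1/(2n)$, we have $f(x,y)\le2n\|f_x\|_1$. So each column $f(\cdot,y)$ has $L^2(\pi)$ norm at most $2n$ and $L^1(\pi)$ norm at most $2$. By interpolation its $L^r(\pi)$ norm is at most $2e$, where $1/r=1-1/(2H)$. By (5.1), the sets

$$A_y^i=\Big\{x:\sup_tP_tf(x,y)>M_i\Big\}$$

have measure at most $4eH/M_i$. For large $n$ this is at most $e^{-H/b_i}$ for all $i\le i_*$, so (4.1) holds with $b_i$ and $q_i$. Let $S^i$ be the operator $S_\tau$ for these sets. By Proposition 4, for large $n$ and all $g\ge0$,

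$$\|S^ig\|_{2,q_i'}\le e^{-(1-1/b_0)k}\|g\|_{2,q_i'}\le\tfrac12e^{-\theta_ik}\|g\|_{2,q_i'}.\tag{5.3}$$

Put $g^i_j=(P_{j\tau}f-M_i)_+$. For $0\le s\le\tau$, the process $(P_{(j+1)\tau-s}f(\xi_s,y)-M_i)_+$ is a submartingale which vanishes whenever $\xi_s\notin A^i_y$. Optional stopping gives

$$g^i_{j+1}\le S^ig^i_j.\tag{5.4}$$

We prove by induction on $i$ that

$$\|g^i_j\|_{2,1}\le\exp(c_i-\theta_ikj)\qquad\text{for all }j\ge0.\tag{5.5}$$

For $i=1$, Hölder's inequality gives $\|f\|_{2,q_1'}\le(2n)^{\alpha_1}\le M_0^{\alpha_1}$. Then (5.3) and (5.4) give (5.5).

Let $i\ge2$ and put $\ell_j=g^i_j\wedge M_{i-1}$. Then $g^i_j\le\ell_j+g_j^{i-1}$, so by (5.4),

$$\ell_{j+1}\le S^i\ell_j+\big(S^ig_j^{i-1}\big)\wedge M_{i-1}.$$

For any $g\ge0$, Hölder's and Jensen's inequalities give

$$\|g\wedge M_{i-1}\|_{2,q_i'}\le M_{i-1}^{\alpha_i}\|g\|_{2,1}^{1-\alpha_i}.$$

Also $S^i\le P_\tau$, and $P_\tau$ contracts $\|\cdot\|_{2,1}$. Set

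$$V=M_{i-1}^{\alpha_i}e^{c_{i-1}},\qquad v_j=e^{\theta_ikj}\|\ell_j\|_{2,q_i'}.$$

Then $v_0\le V$. Since $(1-\alpha_i)\theta_{i-1}\ge\theta_i$, the induction hypothesis and (5.3) give $v_{j+1}\le\frac12v_j+e^kV$. Hence $v_j\le2e^kV$ for all $j$, and

$$\|g^i_j\|_{2,1}\le\|\ell_j\|_{2,q_i'}+\|g^{i-1}_j\|_{2,1}\le(2e^k+1)Ve^{-\theta_ikj}\le\exp(c_i-\theta_ikj).$$

This proves (5.5). Finally, $M_{i_*}\le M$ and

$$c_{i_*}\le\frac{16H}{\log k}\sum_{i\ge1}2^{-i}\log(2^ib_0)+i_*(k+1)\le\frac{C'_\varepsilon H}{\log H}.\qquad\square$$

**C. Proof of Proposition 1.** Let $\mathcal N(t)$ be the norm of $P_t-\Pi$ on $L^2(\pi;\ell^1(X))$. Clearly $\mathcal N(t)\le2$. For $\phi\ge0$, apply $P_t-\Pi$ to the function $(x,y)\mapsto\phi(y)1_{\{x=y\}}$. Row $x$ of the result has $\ell^1$ norm $\sum_y|P_t(x,y)-\pi(y)|\phi(y)$. So $\mathcal N(t)$ bounds the left side of (1.5).

Comparing $\ell^1$ with $\ell^2$ and using (1.3) gives $\mathcal N(t)\le\sqrt n\,e^{-t/\kappa}$. By enlarging $C_\varepsilon$ we may therefore assume $n\ge n_\varepsilon$.

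Let $j$ be the least integer with $\varepsilon kj/2\ge1+C'_\varepsilon H/\log H$, and put $T=j\tau$. Then $T/\kappa=kj=O_\varepsilon(H/\log H)$.

Take $\psi$ of norm $1$ in $L^2(\pi;\ell^1(X))$. The numbers $a(y)=\sum_x\pi(x)|\psi(x,y)|$ sum to at most $1$, so there is a probability $\omega\ge\frac12(a+1/n)$. Put $f(x,y)=\psi(x,y)/\omega(y)$. Division by $\omega$ commutes with $P_t$ and $\Pi$, and it carries the norm of $L^2(\pi;\ell^1(X))$ to $\|\cdot\|_{2,1}$. The function $|f|$ satisfies the hypotheses of Lemma 3.

Write $P_Tf=g+r$, where $r$ is $P_Tf$ truncated to $[-M,M]$. Then $|g|\le(P_T|f|-M)_+$. By Lemma 3 and the choice of $j$,

$$\|g\|_{2,1}\le\tfrac12e^{-(1-\varepsilon)T/\kappa}.$$

Applying (1.3) to each column of $r$ gives

$$\|(P_t-\Pi)r\|_{2,1}\le\|(P_t-\Pi)r\|_{2,2}\le Me^{-t/\kappa}.$$

Since $P_{t+T}-\Pi=(P_t-\Pi)P_T$, it follows that

$$\mathcal N(t+T)\le\tfrac12e^{-(1-\varepsilon)T/\kappa}\mathcal N(t)+Me^{-t/\kappa}.$$

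The function $\tilde{\mathcal N}(t)=e^{(1-\varepsilon)t/\kappa}\mathcal N(t)$ is at most $2e^{T/\kappa}$ on $[0,T]$, and it satisfies

$$\tilde{\mathcal N}(t+T)\le\tfrac12\tilde{\mathcal N}(t)+Me^{T/\kappa}.$$

Hence, for all $t\ge0$,

$$\tilde{\mathcal N}(t)\le2Me^{T/\kappa}=\exp\big(O_\varepsilon(H/\log H)\big).$$

As $H=\log(4n)$, this is (1.5). □
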